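\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bn}{\mathbf{n}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\RL}{RL}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A short proof of the activation histogram bound on the number of affine regions in ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main theorem of Hinz~\cite{hinz2021} bounds the number of affine regions of a ReLU feed-forward neural network by composing activation histogram bounds for its subnetworks. We prove it by one short induction, in which the regions of the first subnetwork are matched to the entries of the bounding histogram. The argument needs no auxiliary lemmas and shows that one of the two hypotheses of the theorem can be dropped. We also derive the explicit layer-wise bound of that work directly, from a closed form for its tail sums.
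\end{abstract}

\section{Introduction}
A feed-forward neural network with ReLU activations divides its input space into convex regions and is affine on each of them. The number of these regions is a common measure of expressivity, and a sequence of works has bounded it in terms of the layer widths~\cite{montufar2014}, \cite{montufar2017}, \cite{serra}. The strongest of these three bounds exploits that a region with few active neurons has an image of low dimension, which later layers cannot cut into many pieces.

Hinz and van de Geer~\cite{framework} turned this observation into a framework. It takes bounds on \emph{activation histograms}, which count the regions of one layer by their number of active neurons, and returns a bound for the whole network. Hinz~\cite{hinz2021} extended the framework from single layers to blocks of consecutive layers. Both proofs carry a histogram of region dimensions from the input to the output, and both must check that each operation along the way respects a partial order on histograms.

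The present work gives simpler proofs of two results of~\cite{hinz2021}.
\begin{itemize}
\item The main result on the composition of subnetwork bounds~\cite[Theorem~16]{hinz2021} follows from an induction that uses the partial order only once, to compare two sorted lists. The assumption that the histogram bounds increase with the input dimension is not needed. The main theorem of~\cite{framework} is a special case.
\item The improved layer-wise collection $\gamma^*$, which also appears in Xie, Chen and Li~\cite{xie}, has tail sums with a simple closed form. Pascal's rule then replaces the lattice path computation by which its explicit formula is obtained in~\cite{hinz2021}.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation. We treat single layers in Section~\ref{sec:layer}, state the main result in Section~\ref{sec:subnet} and compare the old and new arguments in Section~\ref{sec:summary}. The proofs are in the appendix. The main result is independent of Section~\ref{sec:layer}, and Appendix~\ref{app:main} contains its entire proof.

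\section{Preliminaries}
\label{sec:prelim}
Let $\N=\{0,1,\dots\}$, $\N_+=\N\setminus\{0\}$ and $\R^0=\{0\}$. For a non-empty set $X\subseteq\R^n$ we write $\dim X$ for the dimension of its affine hull. Thus $\dim X\le d$ if and only if $X$ lies in the image of an affine map $\R^d\to\R^n$, which need not be injective.

Given $n_0\in\N$ and a \emph{topology} $\bn=(n_1,\dots,n_L)\in\N_+^L$, the set $\RL(n_0,\bn)$ consists of the networks $\bh=(h_1,\dots,h_L)$ with layers $h_l(x)=\max(0,a_l(x))$. Here $a_l:\R^{n_{l-1}}\to\R^{n_l}$ is affine and the maximum is taken in each coordinate. The network computes $f_\bh=h_L\circ\dots\circ h_1$. The \emph{activation pattern} of an input $x$ is $S_\bh(x)=(s_1,\dots,s_L)$, where $s_l\in\{0,1\}^{n_l}$ marks the positive coordinates of $h_l\circ\dots\circ h_1(x)$, the \emph{active} neurons. As in~\cite{hinz2021}, the \emph{number of affine regions} is the cardinality of $\mathcal S_\bh=S_\bh(\R^{n_0})$.

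Let $|s_l|$ be the number of ones in $s_l$ and put $\mu(s)=\min(|s_1|,\dots,|s_L|)$. On the region $S_\bh^{-1}(s)$, the function $f_\bh$ is the composition of the affine maps $\diag(s_l)\,a_l$, whose ranks are at most $|s_l|$. Therefore
\begin{equation}
\label{eq:rank}
\dim f_\bh\big(S_\bh^{-1}(s)\big)\le\min(n_0,\mu(s))\quad\text{for }s\in\mathcal S_\bh.
\end{equation}

A \emph{histogram} is a finite sum $v=\sum_{j\in\N}v_j\e_j$ of unit sequences $\e_j$ with coefficients $v_j\in\N$. On the set $V$ of histograms we use the norm $\|v\|_1=\sum_jv_j$, the partial order
\begin{equation*}
v\preceq w\iff\sum_{j\ge J}v_j\le\sum_{j\ge J}w_j\quad\text{for all }J\in\N,
\end{equation*}
and the \emph{clipping functions}\footnote{In~\cite{hinz2021} the defining sum is printed with the clipping level as its upper limit. The proofs and matrices there use the full sum, as does~\cite{framework}.} $\cl_c(v)=\sum_{j\in\N}v_j\e_{\min(c,j)}$ for $c\in\N$. The \emph{activation histogram} of $\bh$ is
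\begin{equation*}
H(\bh)=\sum_{s\in\mathcal S_\bh}\e_{\mu(s)}.
\end{equation*}
The least upper bound of these histograms over $\bh\in\RL(d,\bn)$ is the \emph{activation histogram join} $\tau_d^\bn$. So $\tau_d^\bn\preceq v$ simply says that $H(\bh)\preceq v$ for all such $\bh$.

\section{Bounding layer-wise activation histograms}
\label{sec:layer}
\subsection{Previous results}
Consider one layer with $n$ neurons and input dimension $d$, where $1\le d\le n$. The bound of Serra, Tjandraatmadja and Ramalingam~\cite{serra} corresponds to the estimate $\tau_d^n\preceq\bar\gamma_{d,n}:=\sum_{i=0}^d\binom ni\e_{n-i}$. The tighter collection of~\cite{xie} and~\cite{hinz2021} is defined by
\begin{equation}
\label{eq:star}
\gamma^*_{1,n}=\tau_1^n,\qquad
\gamma^*_{d,n}=\pi\big(\gamma^*_{\min(d,n-1),n-1}\big)+\gamma^*_{d-1,n-1}\quad\text{for }2\le d\le n,
\end{equation}
with the shift $\pi(v)=\sum_jv_j\e_{j+1}$. In~\cite{hinz2021}, the histogram $\tau_1^n$ is found by perturbing and reordering oriented points on a line. The recursion is then solved by summing over lattice paths.

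\subsection{A closed form for the tail sums}
The order $\preceq$ only sees tail sums, and these are simpler than the entries. We set $\binom ab=0$ whenever $a<b$, also for negative $a$, so that Pascal's rule holds for all $a\in\mathbb Z$ and $b\in\N_+$. For $d\in\N_+$, $n\in\N$ and $k\in\mathbb Z$ define
\begin{equation}
\label{eq:G}
G(d,n,k)=
\begin{cases}
\sum_{i=0}^k\binom ni&\text{if }k<d,\\[4pt]
\sum_{i=0}^d\binom ni-\binom{n-2(k-d+1)}{d}&\text{if }k\ge d.
\end{cases}
\end{equation}
The second line is Schl\"afli's bound~\cite{schlaefli} on the total number of regions, minus one binomial coefficient.

\begin{proposition}
\label{prop:layer}
Let $d,n\in\N_+$ and $k\in\N$. A layer in $\RL(d,n)$ has at most $G(d,n,k)$ activation patterns with at most $k$ zeros. If $d=1$ or $d\ge n$, then some layer attains this bound for all $k$ simultaneously.
\end{proposition}

In the language of histograms, this gives Propositions~5 and~9 and Lemmas~10 and~11 of~\cite{hinz2021}.

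\begin{corollary}
\label{cor:star}
For $1\le d\le n$ and $k\in\mathbb Z$ we have $\sum_{j\ge n-k}(\gamma^*_{d,n})_j=G(d,n,k)$. Consequently $\tau_d^n\preceq\gamma^*_{d,n}\preceq\bar\gamma_{d,n}$, the histogram $\gamma^*_{d,n}$ increases with $d$, and
\begin{equation*}
\gamma^*_{d,n}=\sum_{j=0}^{n-d}\left(\binom{2d+2j-n-1}{d-1}+\binom{2d+2j-n-2}{d-1}\right)\e_j+\sum_{j=n-d+1}^n\binom nj\e_j.
\end{equation*}
\end{corollary}

Both statements are proved in Appendix~\ref{app:layer}.

\begin{example}
Six neurons on $\R^3$ produce at most $G(3,6,3)=42-\binom43=38$ regions with three or more active neurons. This is the base of the bound $\mathcal O(38^L)$ for networks of width six in~\cite[Example~12]{hinz2021}.
\end{example}

\section{Composing subnetwork bounds by matching}
\label{sec:subnet}
\subsection{Motivation: Labels as dimensions}
Read a histogram as a decreasing list of \emph{labels}, in which $j$ occurs $v_j$ times. If it bounds the activation histogram of a subnetwork, then every pattern $s$ can be given its own entry of the list, with a label of at least $\mu(s)$. By~\eqref{eq:rank}, this label bounds the dimension of the image of the region. We pass the label on to the rest of the network and forget the true dimension.

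\begin{example}
The layer on $\R^2$ with $a_1(x)=(x_1,x_2,x_1+x_2+1)$ attains every pattern except $(1,1,0)$. Its activation histogram is bounded by $\gamma^*_{2,3}=3\e_1+3\e_2+\e_3$, and the matching is
\begin{equation*}
\begin{array}{c|ccccccc}
\mu(s)&3&2&2&1&1&1&0\\\hline
\text{label}&3&2&2&2&1&1&1
\end{array}
\end{equation*}
The image of the fourth region lies in a line, but we only use that it lies in a plane. The bounds for the remaining layers on a line and on a plane never have to be compared.
\end{example}

\subsection{Main result}
\begin{definition}
\label{def:bound}
Let $\bp$ be a topology with first width $q$. A collection $\gamma=(\gamma_0,\dots,\gamma_q)$ in $V$ is a \emph{histogram bound of topology} $\bp$ if
\begin{equation}
\label{eq:condition}
H(\bg)\preceq\gamma_c\quad\text{for all }c\in\{0,\dots,q\}\text{ and }\bg\in\RL(c,\bp).
\end{equation}
Its \emph{transformation rule} is the additive map $\varphi:V\to V$ given by
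\begin{equation}
\label{eq:phi}
\varphi(\e_d)=\cl_c(\gamma_c)\quad\text{with }c=\min(d,q),\qquad d\in\N.
\end{equation}
\end{definition}

The subnetwork bound condition of~\cite[Definition~15]{hinz2021} has two parts. The first is $\tau_c^\bp\preceq\gamma_c$, which is~\eqref{eq:condition}. The second is $\gamma_0\preceq\dots\preceq\gamma_q$, which we do not assume.

\begin{theorem}
\label{thm:main}
Let the topology $\bn$ be the concatenation of topologies $\bp_1,\dots,\bp_m$. For each $k$, let $\gamma^k$ be a histogram bound of topology $\bp_k$ with transformation rule $\varphi_k$. Then every $\bh\in\RL(n_0,\bn)$ satisfies
\begin{equation}
\label{eq:main}
|\mathcal S_\bh|\le\|\varphi_m\circ\dots\circ\varphi_1(\e_{n_0})\|_1=\|B_mM_m\cdots B_1M_1u\|_1.
\end{equation}
Here $u=(0,\dots,0,1)^\top\in\R^{n_0+1}$. With $q_0=n_0$ and $q_k$ the first width of $\bp_k$, the matrices are
\begin{align*}
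(B_k)_{i,d}&=\big(\cl_d(\gamma^k_d)\big)_i&&\text{for }0\le i\le q_k,\ 0\le d\le q_k,\\
(M_k)_{i,d}&=\delta_{i,\min(d,q_k)}&&\text{for }0\le i\le q_k,\ 0\le d\le q_{k-1}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The statement contains both formulations of~\cite[Theorem~16]{hinz2021}, with matrix indices starting at $0$. If each subnetwork is a single layer, we recover the theorem of~\cite{framework}.

Dropping the second hypothesis does not improve the best obtainable bound, because the joins $\tau_c^\bp$ increase with $c$ anyway. It saves a verification for each concrete collection. It also separates the two proofs. For $\bp=(1)$, the histogram bound $\gamma_0=3\e_1$, $\gamma_1=\e_0+\e_1$ has $\varphi(\e_0)\not\preceq\varphi(\e_1)$. So the monotonicity of $\varphi$, on which the induction in~\cite{hinz2021} rests, can fail under our assumptions.

\subsection{A note on the origin of the ideas}
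The closest earlier argument is that of Serra et al.~\cite[Theorem~1]{serra}. They use the rank bound~\eqref{eq:rank} in a recursion over the remaining layers and the image dimension, for single layers and the particular collection $\bar\gamma$. They give the regions the largest possible numbers of active neurons, a step which tacitly uses that the remaining count increases with the dimension. Reparametrizing an affine subspace to obtain a network of smaller input dimension is taken from~\cite[Lemmas~27 and~30]{hinz2021}. The description of $\preceq$ by a matching is a standard fact about stochastic dominance, and it is illustrated in~\cite{framework} by moving balls between boxes. Our contribution is to use the matched label itself as the dimension in the induction hypothesis.

In Appendix~\ref{app:layer}, deleting a hyperplane and restricting to it is the classical method of Schl\"afli~\cite{schlaefli}. It was applied to activation histograms in~\cite{xie} and~\cite[Proposition~7]{hinz2021}. The bound for $d=1$ is in both of these works. The argument with two extreme points that we use for it is known from the study of levels in arrangements, see Har-Peled and Sharir~\cite[Lemma~2.3 and Remark~2.4]{depth}. What we add there is the closed form~\eqref{eq:G} as the induction hypothesis.

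\section{Summary}
\label{sec:summary}
We have proved the composition theorem for subnetwork activation histogram bounds from the rank bound~\eqref{eq:rank} and a comparison of two sorted lists, without its monotonicity hypothesis. We have also obtained the explicit collection $\gamma^*$ from its tail sums. Table~\ref{tab:comparison} shows what becomes of the steps of the original proofs. The exact value of $\tau_d^n$ for $1<d<n$, including the conjecture of~\cite{hinz2021} for $d=2$, is a separate question that we have not addressed.

\begin{table}[htbp]
\centering
\begin{tabular}{|l|l|}
\hline
Step in~\cite{hinz2021}&In this work\\
\hline\hline
Order under sums, norm and clipping (22--25)&two sorted lists\\
Monotonicity of the transformation rules (26)&not needed\\
Joins for large input dimension, regions (27, 28, 30)&one reparametrization\\
Propagation of dimension histograms (29, 31--33)&induction on a count\\
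\hline
General position and reordering on a line (5, 17)&two extreme points\\
Lattice path expansion (9, 19, 20)&Pascal's rule\\
\hline
\end{tabular}
\caption{The main result (top) and the layer-wise bound (bottom). Numbers refer to the statements of~\cite{hinz2021}.}
\label{tab:comparison}
\end{table}

\appendix
\section{Proofs for the layer-wise bound}
\label{app:layer}
Directly from~\eqref{eq:G}, we have $G(1,n,k)=\min(2k,n)+1$ for $k\ge0$, and $G(d,n,k)=\sum_{i=0}^k\binom ni$ for $d\ge n$. Moreover,
\begin{equation}
\label{eq:pascal}
G(d,n,k)=G(d,n-1,k)+G(d-1,n-1,k-1)\quad\text{for }d\ge2,\ n\ge1.
\end{equation}
Indeed, the difference of the third and first argument is $k-d$ in all three terms. So the same line of~\eqref{eq:G} applies to each, and~\eqref{eq:pascal} is Pascal's rule term by term.

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
Call an attained pattern \emph{good} if it has at most $k$ zeros. We may assume that one exists.

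Let $d=1$. Choose an input for each good pattern, and let $x$ and $y$ be the smallest and the largest of them. Along $[x,y]$ each neuron changes its state at most once, and a neuron that changes is inactive at $x$ or at $y$. Hence at most $\min(2k,n)$ neurons change, and at most $\min(2k,n)+1$ patterns occur on $[x,y]$.

For $d\ge2$ we use induction on $n$. The bound is trivial for $n=0$, where there is only the empty pattern, and for $k<0$, where nothing is counted. Delete the last entry of each good pattern. This leaves at most $G(d,n-1,k)$ different patterns $t$ of the first $n-1$ neurons. Suppose that $t$ arises twice, from $(t,0)$ and from $(t,1)$. Then $t$ has at most $k-1$ zeros. Also, the affine function of the last neuron takes positive and non-positive values on the convex region of $t$, so its zero set is a hyperplane that meets this region. Restricting the first $n-1$ neurons to this hyperplane shows that there are at most $G(d-1,n-1,k-1)$ such $t$. Now apply~\eqref{eq:pascal}.

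For $d=1$, the affine functions $i+x$ with $1\le i\le\lfloor n/2\rfloor$ and $i-x$ with $1\le i\le\lceil n/2\rceil$ give $1+\min(k,\lfloor n/2\rfloor)+\min(k,\lceil n/2\rceil)=G(1,n,k)$ good patterns. For $d\ge n$, the coordinate functions $x_1,\dots,x_n$ give all patterns.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:star}]
For $d=1$ the tail sums are given by Proposition~\ref{prop:layer}. Taking tail sums in~\eqref{eq:star} gives the recursion~\eqref{eq:pascal}, where the minimum is harmless because $G(n,n-1,k)=G(n-1,n-1,k)$. The first claim follows by induction on $n$, and Proposition~\ref{prop:layer} then says that $\tau_d^n\preceq\gamma^*_{d,n}$. The other two order relations follow from
\begin{equation*}
G(d,n,k)\le\sum_{i=0}^{\min(k,d)}\binom ni\le G(d+1,n,k),
\end{equation*}
since the middle term is the corresponding tail sum of $\bar\gamma_{d,n}$.

Finally, the entry at $j=n-k$ is $G(d,n,k)-G(d,n,k-1)$. For $k<d$ this is $\binom nj$. The two lines of~\eqref{eq:G} agree at $k=d-1$, so for $k\ge d$ it is $\binom ad-\binom{a-2}d=\binom{a-1}{d-1}+\binom{a-2}{d-1}$ with $a=2d+2j-n$.
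\end{proof}

\section{Proof of the main result}
\label{app:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
We show by induction on $m$ that, for every network as in the theorem, every non-empty set $X$ of inputs and every integer $d\ge\dim X$,
\begin{equation}
\label{eq:claim}
|S_\bh(X)|\le\|\varphi_m\circ\dots\circ\varphi_1(\e_d)\|_1.
\end{equation}
The inequality in~\eqref{eq:main} is the case $X=\R^{n_0}$, $d=n_0$. For $m=0$ there is only the empty pattern, and both sides equal $1$. For $m\ge1$, split $\bh$ into its first subnetwork $\bg$ and the remaining layers $\bh'$. Put $c=\min(d,q_1)$ and $\Phi=\varphi_m\circ\dots\circ\varphi_2$, the identity if $m=1$.

The pattern of $x$ depends only on $a_1(x)$, where $a_1$ is the affine map of the first layer. The set $a_1(X)\subseteq\R^{q_1}$ has dimension at most $c$, so it lies in the image of an affine map $a:\R^c\to\R^{q_1}$. Replacing $a_1$ by $a$ and $X$ by $\R^c$ loses no pattern. We may therefore assume that $X=\R^c$ and $\bg\in\RL(c,\bp_1)$.

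List the patterns $s^1,\dots,s^r$ of $\bg$ so that $\mu(s^1)\ge\dots\ge\mu(s^r)$, and write $\gamma^1_c=\e_{j_1}+\dots+\e_{j_t}$ with $j_1\ge\dots\ge j_t$. For $i\le r$, at least $i$ patterns $s$ have $\mu(s)\ge\mu(s^i)$. Since $H(\bg)\preceq\gamma^1_c$, at least $i$ of the labels $j_1,\dots,j_t$ are $\ge\mu(s^i)$ as well. Hence $r\le t$ and $\mu(s^i)\le j_i$.

By~\eqref{eq:rank}, the image $Y_i=f_\bg(S_\bg^{-1}(s^i))$ thus has dimension at most $\min(c,j_i)$. The patterns of $\bh$ that begin with $s^i$ correspond to the patterns of $\bh'$ on $Y_i$. The induction hypothesis and the additivity of $\Phi$ and $\|\cdot\|_1$ on $V$ give
\begin{equation*}
|S_\bh(X)|=\sum_{i=1}^r|S_{\bh'}(Y_i)|
\le\sum_{i=1}^t\|\Phi(\e_{\min(c,j_i)})\|_1
=\|\Phi(\cl_c(\gamma^1_c))\|_1
=\|\Phi(\varphi_1(\e_d))\|_1,
\end{equation*}
which is~\eqref{eq:claim}.

For the equality in~\eqref{eq:main}, regard histograms supported on $\{0,\dots,q_k\}$ as vectors of length $q_k+1$. For $0\le d\le q_{k-1}$, both $\varphi_k$ and $B_kM_k$ send $\e_d$ to column $\min(d,q_k)$ of $B_k$. So $B_kM_k$ is the matrix of $\varphi_k$ on histograms supported on $\{0,\dots,q_{k-1}\}$, and $u$ is the vector of $\e_{n_0}$.
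\end{proof}

\end{document}
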